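\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof of the Saumard--Wellner formulas\\ for Efron's monotonicity property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(X,Y)$ have density $h=e^{-\varphi}$. Under domination and absolute continuity conditions, Saumard and Wellner expressed the derivatives in $s$ of the survival functions of $X$ and $Y$ given $X+Y=s$ as kernel integrals of second derivatives of $\varphi$. They also showed that the two derivatives add up to the conditional density. We first obtain the kernel formulas by one integration by parts. We then obtain the density formula from the relation $Y=s-X$, with no kernel and no second derivative. Two provisos are made explicit. If $h$ vanishes somewhere, the domination must hold across the boundary of its support, and the density formula is asserted at continuity points of $h$. If a kernel integral does not converge, it is taken along suitable truncations.
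\end{abstract}

\tableofcontents

\section{Introduction: conditioning on a sum}
\label{sec:intro}

The starting point is a criterion of \citet{Efron65}, which we recall with its quantile proof.

\begin{prop}
\label{prop:efron}
Suppose that, for each $s$ in an interval $V$, the law of $X$ given $X+Y=s$ has a continuous distribution function $F_s$. The following are equivalent.
\begin{description}
\item[(i)] $I(s)=\EE[\Psi(X,Y)\mid X+Y=s]$ is nondecreasing on $V$ for every coordinatewise nondecreasing Borel function $\Psi$ for which these expectations exist.
\item[(ii)] For all $x$ and $y$, the functions
\[
S_X(x;s)=\PP[X>x\mid X+Y=s],\qquad S_Y(y;s)=\PP[Y>y\mid X+Y=s]
\]
are nondecreasing in $s\in V$.
\end{description}
\end{prop}

\begin{proof}
Indicator functions give (ii) from (i). Assume (ii) and let $s<t$. Then
\[
F_t(x)\le F_s(x)=S_Y(s-x;s)\le S_Y(s-x;t)=F_t(x+t-s),
\]
so the quantile functions satisfy $Q_s\le Q_t\le Q_s+t-s$. Thus both arguments of $\Psi$ in $I(s)=\int_0^1\Psi(Q_s(w),s-Q_s(w))\,dw$ are nondecreasing in $s$.
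\end{proof}

Efron verified (ii) for independent log-concave variables. The main theorem of \citet{SW18}, their Theorem 3.1, treats dependent pairs. It computes $\partial_sS_X$ and $\partial_sS_Y$ from the Hessian of $-\log h$, where $h$ is the joint density, and identifies their sum with the conditional density. A sign condition on the Hessian then gives (ii).

The purpose of this note is to prove that theorem more simply. The original proof rests on a chain of covariance identities going back to \citet{Hoeffding40}, and on a kernel representation of a density due to \citet{MO13}. Here we use two exact formulas for increments in $s$. The first displays $\partial_s S_X$ as an integral against the derivative of the kernel, so that one integration by parts remains. The second shows that the density formula does not depend on the kernel formulas at all.

The increment formulas are stated in Section~\ref{sec:identities}. Section~\ref{sec:main} contains the theorem, its proof, and a comparison with earlier arguments. Section~\ref{sec:proofs} gives the few lines that verify the increment formulas. It also shows by examples why some care is needed with the boundary of the support and with the convergence of the integrals.

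Property (i) is used in the study of negative association (\citealp{JP83}), regression with measurement error (\citealp{HS94}) and risk sharing (\citealp{DD12}). Its role in the theory of log-concavity is reviewed in \citet{SW14}. For dependent variables, monotonicity can also be approached through the likelihood ratio order; see \citet{PN22} and Remark~\ref{rem:tp2} below. That argument is short, but it gives only the sign of the derivatives, whereas the theorem gives their values.

\section{Increment identities}
\label{sec:identities}

Let $(X,Y)$ have density $h$, and put
\[
p_s(u)=h(u,s-u),\qquad Z(s)=\int_\RR p_s(u)\,du .
\]
When $0<Z(s)<\infty$, the conditional densities of $X$ and of $Y$ given $X+Y=s$ are
\[
f_1(x;s)=p_s(x)/Z(s),\qquad f_2(y;s)=f_1(s-y;s),
\]
and $F_s$, $S_X$, $S_Y$ always refer to these versions. Fix $s_0$ with $0<Z(s_0)<\infty$. Write $f=f_1(\cdot\,;s_0)$ and $F=F_{s_0}$, and set
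\begin{equation}
\label{eq:kernel}
K_1(x,u)=F(x\wedge u)-F(x)F(u)=F(x\wedge u)\{1-F(x\vee u)\}.
\end{equation}
Define $K_2$ in the same way from the distribution function $G(v)=1-F(s_0-v)$ of $f_2(\cdot\,;s_0)$. The product form in \eqref{eq:kernel} shows that
\begin{equation}
\label{eq:kernelfacts}
0\le K_1(x,u)\le F(u)\wedge\{1-F(u)\},\qquad K_2(y,v)=K_1(s_0-y,s_0-v).
\end{equation}
Moreover, $K_1(x,\cdot)$ is an indefinite integral:
\begin{equation}
\label{eq:primitive}
K_1(x,u)=\int_{-\infty}^u c_x f,\qquad\text{where } c_x=\mathbf 1_{(-\infty,x]}-F(x).
\end{equation}
The same function $c_x$ governs the increments of $S_X$.

\begin{prop}
\label{prop:increments}
If $0<Z(s)<\infty$ and $x+y=s_0$, then
\begin{align}
S_X(x;s)-S_X(x;s_0)&=-\frac1{Z(s)}\int_\RR c_x\,(p_s-p_{s_0}),\label{eq:inc1}\\
S_X(x;s)+S_Y(y;s)-1&=\frac1{Z(s)}\int_x^{x+s-s_0}p_s .\label{eq:inc2}
\end{align}
\end{prop}

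No smoothness is involved here. The verification is in Section~\ref{ssec:verify}.

\section{Derivatives of the conditional survival functions}
\label{sec:main}

\subsection{The general formulas}

Suppose that $h=e^{-\varphi}$ on an open set $\Omega\subset\RR^2$, with $\varphi$ differentiable, and that $h=0$ off $\Omega$. Let
\[
J=(\alpha,\beta)=\{u:0<F(u)<1\}.
\]
This is the smallest interval containing the open set $\{f>0\}$. In the principal case $\Omega=\RR^2$, we have $J=\RR$. We use the following conditions.

\medskip\noindent
\textbf{D1:} There are $\epsilon>0$ and $\overline g\in L_1(\RR)$ such that, for almost every $u$, the map $s\mapsto p_s(u)$ is differentiable at $s_0$ and
\begin{equation}
\label{eq:dom}
|p_s(u)-p_{s_0}(u)|\le\overline g(u)\,|s-s_0|\qquad\text{for }|s-s_0|\le\epsilon .
\end{equation}
In addition, $u\mapsto\partial_2\varphi(u,s_0-u)$ agrees on $\{f>0\}$ with a locally absolutely continuous function $q$ on $J$.

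\medskip\noindent
\textbf{D2:} Condition D1 holds for the pair $(Y,X)$.

\medskip
Wherever $\varphi$ is twice differentiable, the chain rule gives
\[
-q'(u)=(\partial^2_{22}\varphi-\partial^2_{12}\varphi)(u,s_0-u).
\]
Only this derivative along the line is used, and we keep the right side as the notation for $-q'$ on all of $J$. The expression $\partial^2_{11}\varphi-\partial^2_{21}\varphi$ is understood in the same way under D2.

\begin{rem}
\label{rem:conditions}
\citet{SW18} assume that $\partial_2\varphi(\cdot,s-\cdot)$ is absolutely continuous, and that $|h\,\partial_2\varphi|(u,s-u)\le\overline g(u)$ on $\Omega$, for all $|s-s_0|\le\epsilon$. If $\Omega=\RR^2$, this implies D1 by the mean value theorem. For other $\Omega$, it implies D1 provided that, for almost every $u$, the map $s\mapsto p_s(u)$ is continuous on $[s_0-\epsilon,s_0+\epsilon]$ and differentiable at $s_0$. (Apply the mean value theorem on the intervals where this map is positive.) A proviso of this kind is tacit in their differentiation under the integral sign, and without one the formulas are false; see Example 1 in Section~\ref{ssec:examples}.
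\end{rem}

\begin{thm}[\citealp{SW18}]
\label{thm:main}
\textup{(a)} Under D1, for every $x\in\RR$,
\begin{equation}
\label{eq:SX}
\partial_sS_X(x;s_0)=\int_J K_1(x,u)\,(\partial^2_{22}\varphi-\partial^2_{12}\varphi)(u,s_0-u)\,du .
\end{equation}
\textup{(b)} Under D2, for every $y\in\RR$,
\begin{align}
\partial_sS_Y(y;s_0)&=\int_{s_0-J}K_2(y,v)\,(\partial^2_{11}\varphi-\partial^2_{21}\varphi)(s_0-v,v)\,dv\label{eq:SY}\\
&=\int_JK_1(s_0-y,u)\,(\partial^2_{11}\varphi-\partial^2_{21}\varphi)(u,s_0-u)\,du .\label{eq:SY2}
\end{align}
\textup{(c)} Let $x+y=s_0$, and let $h$ be continuous at $(x,y)$, as it is at every point of $\Omega$. Under either D1 or D2, both derivatives below exist and
\begin{equation}
\label{eq:sum}
f_1(x;s_0)=f_2(y;s_0)=\partial_sS_X(x;s_0)+\partial_sS_Y(y;s_0).
\end{equation}
In \textup{(a)} and \textup{(b)}, each integral is the limit of the integrals over a suitable sequence of compact intervals exhausting its domain, the same for all $x$ or $y$. Hence the formulas hold in the ordinary sense whenever the integrals exist as Lebesgue or improper integrals, for instance when the Hessian term is integrable or has constant sign.
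\end{thm}

The kernels vanish off the indicated domains, so these are the integrals over $\RR$ of the original statement.

\begin{cor}
\label{cor:monotone}
Suppose that at every $s_0$ in an interval $V$ we have $0<Z(s_0)<\infty$, conditions D1 and D2 hold, and the Hessian terms in \eqref{eq:SX} and \eqref{eq:SY2} are nonnegative almost everywhere on $J$. Then \textup{(i)} and \textup{(ii)} of Proposition~\ref{prop:efron} hold on $V$.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:monotone}]
(a) For almost every $u$, the derivative of $p_s(u)$ at $s_0$ is $-q(u)p_{s_0}(u)$ if $p_{s_0}(u)>0$. It is zero otherwise, since $s_0$ is then a minimum. By \eqref{eq:dom}, $qf$ is integrable and $Z$ is continuous at $s_0$. Divide \eqref{eq:inc1} by $s-s_0$ and put $k=K_1(x,\cdot)$. Dominated convergence and \eqref{eq:primitive} give
\[
\partial_sS_X(x;s_0)=\int_J q\,c_xf=\int_J q\,k' .
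\]
On any $[a,b]\subset J$,
\begin{equation}
\label{eq:ibp}
\int_a^b q\,k'=\int_a^b k\,(-q')+k(b)q(b)-k(a)q(a).
\end{equation}
To remove the last two terms, note that
\[
\inf_{\alpha<u\le a}F(u)|q(u)|\ \le\ F(a)\inf_{\alpha<u\le a}|q(u)|\ \le\ \int_\alpha^a|q|f\ \longrightarrow\ 0\qquad\text{as }a\downarrow\alpha .
\]
So $F|q|\to0$ along some sequence $a_n\downarrow\alpha$, and likewise $(1-F)|q|\to0$ along some sequence $b_n\uparrow\beta$. Since $0\le k\le F\wedge(1-F)$, passing to the limit in \eqref{eq:ibp} along $[a_n,b_n]$ proves \eqref{eq:SX}.

(b) Formula \eqref{eq:SY} is (a) for $(Y,X)$. By \eqref{eq:kernelfacts}, the substitution $v=s_0-u$ turns it into \eqref{eq:SY2}.

(c) Divide \eqref{eq:inc2} by $s-s_0$ and let $s\to s_0$. By continuity of $h$ at $(x,y)$ and of $Z$ at $s_0$, the sum $S_X(x;s)+S_Y(y;s)$ has derivative $h(x,y)/Z(s_0)=f_1(x;s_0)=f_2(y;s_0)$. One summand is differentiable by (a) or (b), so the other is too.

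The corollary follows from (a), (b), the inequality $K_1\ge0$ and Proposition~\ref{prop:efron}.
\end{proof}

\begin{rem}
Under both D1 and D2, formula \eqref{eq:sum} also holds for $x\notin J$, where all its terms vanish by (a) and (b). It therefore holds for every $x$ whenever $\{f>0\}$ is an interval. For a general open set $\Omega$, the continuity assumption cannot simply be dropped. Deleting the point $(x,y)$ from $\Omega$ makes $f_1(x;s_0)$ zero and changes neither the right side of \eqref{eq:sum} nor D1 and D2.
\end{rem}

\subsection{The earlier proofs revisited}

\citet{SW18} reach \eqref{eq:SX} in several stages. They begin with Hoeffding's identity for monotone functions and extend it to differences of such functions by polarization. They then specialize to an indicator, and pass to absolutely continuous functions by a decomposition into integrable monotone parts. The result is applied to the derivative in $s$ of the normalized conditional potential. For \eqref{eq:sum}, they compute the second derivative of that potential in $x$, establish and apply a version of the Menz--Otto representation, and match the outcome with \eqref{eq:SX} and \eqref{eq:SY2}.

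The covariance step can be shortened by introducing two independent copies and using Fubini's theorem, as in \citet{Lehmann66} and \citet[Section 2.2]{ERS20}. This is the shortest earlier route that we know. It requires the kernel integral to exist in Lebesgue's sense, which D1 does not guarantee (Example 2 below), and it leaves the proof of \eqref{eq:sum} unchanged.

In the proof above, the whole covariance step is replaced by \eqref{eq:ibp} and the estimate that follows it. These two lines check directly the one case of Hoeffding's identity that matters here. The device of integrating by parts against this kernel is not new. \citet[equation (14)]{MO13} use it with $-f'/f$ in place of $q$ to obtain
\begin{equation}
\label{eq:MO}
\int K_1(x,u)\,(-\log f)''(u)\,du=f(x).
\end{equation}
The first saving comes from \eqref{eq:inc1}, which puts $\partial_sS_X$ at once in a form to which that device applies. The second comes from \eqref{eq:inc2}, which removes the need for \eqref{eq:MO} and for one of the two domination conditions in part (c). The logical order can even be reversed. If $\varphi\in C^2(\RR^2)$, both conditions hold and the integrals converge, then adding \eqref{eq:SX} to \eqref{eq:SY2} and using \eqref{eq:sum} yields \eqref{eq:MO}.

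\section{Proofs for Section~\ref{sec:identities}, and examples}
\label{sec:proofs}

\subsection{Proof of the increment identities}
\label{ssec:verify}

\begin{proof}[Proof of Proposition~\ref{prop:increments}]
By the definition of $c_x$,
\begin{equation}
\label{eq:basic}
\int_\RR c_x\,p_s=Z(s)\{F_s(x)-F(x)\}=-Z(s)\{S_X(x;s)-S_X(x;s_0)\}.
\end{equation}
In particular $\int c_xp_{s_0}=0$, and \eqref{eq:inc1} follows. For \eqref{eq:inc2}, add $S_X(x;s)=1-F_s(x)$ to $S_Y(y;s)=F_s(s-y)=F_s(x+s-s_0)$.
\end{proof}

\subsection{Counterexamples and boundary terms}
\label{ssec:examples}

Nothing in this subsection is needed for the proof of Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Example 1.} (A density with jumps.) Let $h=1$ on the parallelogram
\[
\Omega=\{(x,y):0<x+y<1,\ 0<2x+y<1\}.
\]
Then $\varphi=0$ on $\Omega$, so domination, absolute continuity and the sign conditions hold trivially there. For $0<s<1$, the conditional law of $X$ is uniform on $(-s,1-s)$, and $S_X(x;s)=1-s-x$ on that interval. The left side of \eqref{eq:SX} is $-1$ and the right side is $0$. Thus neither \eqref{eq:SX} nor Corollary~\ref{cor:monotone} survives if domination is required only inside $\Omega$.

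\medskip\noindent
\textbf{Example 2.} (A conditionally convergent kernel integral.) With $C$ a normalizing constant, let
\[
h(x,y)=\frac{C}{1+x^2}\exp\Big\{-\tfrac12(x+y)^2+(x+y)\sin x\Big\},\qquad s_0=0 .
\]
Here $\partial_2\varphi(u,s-u)=s-\sin u$ is Lipschitz in $u$, and $|h\,\partial_2\varphi|(u,s-u)\le 2eC/(1+u^2)$ for $|s|\le1$. So D1 holds. The density $f$ is Cauchy, and the integrand in \eqref{eq:SX} is $K_1(x,u)\cos u$, with $K_1(x,u)\sim F(x)/(\pi u)$ as $u\to\infty$. Its positive and negative parts both have infinite integral. Since $q=-\sin$ is bounded, \eqref{eq:ibp} shows that \eqref{eq:SX} nevertheless holds as an ordinary improper integral.

\medskip
The method also supplies the terms that are missing in Example 1.

\begin{prop}
\label{prop:boundary}
Suppose that, for $s$ near $s_0$, the set $\{p_s>0\}$ is a bounded interval $(\alpha(s),\beta(s))$ whose endpoints are differentiable at $s_0$. Suppose also that $\varphi$ has a $C^2$ extension to a neighborhood of the segment $\{(u,s_0-u):\alpha\le u\le\beta\}$. Then, for $x\in J$,
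\begin{align*}
\partial_sS_X(x;s_0)={}&\int_JK_1(x,u)\,(\partial^2_{22}\varphi-\partial^2_{12}\varphi)(u,s_0-u)\,du\\
&+\{1-F(x)\}\,f(\alpha+)\,\alpha'(s_0)+F(x)\,f(\beta-)\,\beta'(s_0).
\end{align*}
\end{prop}

\begin{proof}
The left side of \eqref{eq:basic} is $\int_{\alpha(s)}^{\beta(s)}c_xp_s$. Differentiate it at $s_0$ by Leibniz's rule and divide by $-Z(s_0)$. Since $c_x=1-F(x)$ near $\alpha$ and $c_x=-F(x)$ near $\beta$, the result is $\int_Jqk'$ plus the two endpoint terms displayed. Now apply \eqref{eq:ibp} on $[\alpha,\beta]$, where $k(\alpha)=k(\beta)=0$.
\end{proof}

In Example 1 we have $f=1$ on $J$ and $\alpha'=\beta'=-1$, which gives the correct value $-1$. For a density on the unit square, $\alpha(s)=(s-1)\vee0$ and $\beta(s)=s\wedge1$ are nondecreasing, so the extra terms are nonnegative.

\begin{rem}
\label{rem:tp2}
\citet{SW18} apply the sign conditions to copula densities that jump at the boundary of the square. The classical likelihood ratio argument (see \citealp{Lehmann66}, and \citealp{PN22} for conditioning on a sum) shows that the conditions remain sufficient there. Let $\Omega$ be a product of two open intervals, and let $\varphi\in C^2(\Omega)$ satisfy $\partial^2_{22}\varphi\ge\partial^2_{12}\varphi$. Then
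\[
p_s(u)\,p_t(v)\ge p_t(u)\,p_s(v)\qquad\text{for }u<v,\ s<t .
\]
Indeed, if the right side is positive, then $p_r(w)>0$ for all $(w,r)\in[u,v]\times[s,t]$, and $\partial_w\partial_r\log p_r(w)\ge0$ on that rectangle. Integrating over $u\le x<v$ gives $S_X(x;t)\ge S_X(x;s)$ whenever $Z(s)$ and $Z(t)$ are positive and finite. The same holds for $S_Y$ if $\partial^2_{11}\varphi\ge\partial^2_{21}\varphi$.
\end{rem}

\end{document}
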